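# Restricted additive Schwarz methods beyond M-matrices: a convergence criterion and sharp worst-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted additive Schwarz (RAS) iteration is known to converge for nonsingular M-matrices and H-matrices. We enlarge this class and bound the rate of convergence, for the one-level method with exact local solves. To a matrix and a decomposition we attach a number $\mu$, which for an M-matrix is at most the spectral radius of the Jacobi iteration. If $\mu<1$ and the overlap is $\delta$ layers wide, the RAS iteration matrix has spectral radius at most $\mu^{\delta+1}$. The condition holds, for example, for a Stieltjes matrix plus arbitrary positive semidefinite blocks, each acting on the unknowns that belong to one subdomain only. For Hermitian positive definite matrices with $\mu<1$ we prove a second bound, whose only further parameter is the largest number $q$ of subdomains sharing an unknown. For Stieltjes matrices with a given bound on the Jacobi spectral radius, the two estimates determine the worst-case rate up to absolute constants for all $\delta\ge0$ and $q\ge2$. They also give the exact worst-case contraction factor per layer as $\delta\to\infty$, when $q\ge3$ and $(\log q)/\delta$ has a limit.

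**Key words.** restricted additive Schwarz methods, domain decomposition, overlap, M-matrices, rate of convergence

**AMS subject classifications.** 65F10, 65F35, 65M55

## 1. Introduction

The restricted additive Schwarz (RAS) method of Cai and Sarkis [4] solves local problems on overlapping subdomains and keeps each solution on a nonoverlapping part. Its basic convergence theorem is due to Frommer and Szyld [10, Theorem 4.4]; see also Frommer and Pohl [9, Theorem 2.1]. It states that if $A$ is a nonsingular M-matrix, then for every decomposition the iteration matrix $T$ is nonnegative and $\rho(T)<1$. An extension to H-matrices is indicated in [10]. The theorem imposes a condition on every row of $A$, and it gives no rate.

Efstathiou and Gander [7] related RAS to the parallel Schwarz method, which Lions [12] analyzed by the maximum principle. Recent work on that method includes [3] for finite elements and [13] for manifolds. For general symmetric positive definite (s.p.d.) matrices and $\delta$ layers of overlap in the graph of $A$, Shin, Zavala, and Anitescu [14, Theorem 2 and Remark 2] proved

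$$\|T\|_\infty\le \frac{C}{\lambda_{\min}}\left(\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\right)^{\delta}.$$

Here $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of $A$, and $C$ is the largest total modulus of the entries coupling a subdomain to its complement. This proves convergence once $\delta$ is large enough. In the energy norm, RAS need not be a contraction even for an s.p.d. M-matrix, i.e., a Stieltjes matrix [11].

We weaken the hypothesis of [10, Theorem 4.4] and strengthen its conclusion $\rho(T)<1$. We define a *coupling radius* $\mu$, which treats the block of unknowns belonging to a single subdomain exactly and uses only the moduli of the remaining off-diagonal entries. Theorem 4.1 states that $\mu<1$ implies

$$\rho(T)\le\mu^{\delta+1}.$$

This covers all H-matrices. It also covers Stieltjes matrices perturbed inside these blocks by any matrix with positive semidefinite Hermitian part. For such matrices, $T$ may fail to be a contraction in every weighted max norm.

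If $A$ is Hermitian positive definite with $0<\mu<1$, and no unknown lies in more than $q$ subdomains, Theorem 5.1 shows that the rate $\sigma=-\log\rho(T)$ satisfies

$$\sigma\,\bigl(\sigma+\log(2q+1)\bigr)\ge(\delta+1)^2\log(1/\mu).$$

No assumption is made on the graph, the shape of the subdomains, or the variation in size of the entries. Theorem 6.1 shows that these estimates are sharp in the worst case. In particular, consider Stieltjes matrices with Jacobi spectral radius at most $\nu<1$, and let $\delta\to\infty$ with $q\ge3$ and $(\log q)/(2\delta)\to\gamma$. Then the worst value of $\rho(T)^{1/(\delta+1)}$ tends to

$$\frac{(1+\beta)\nu}{1+\sqrt{1-(1-\beta^2)\nu^2}},\qquad\beta=\tanh\gamma .$$

This is the Chebyshev factor for $\gamma=0$ and the Jacobi factor $\nu$ for $\gamma=\infty$. All our estimates concern the spectral radius. Unlike [14], they do not apply to every s.p.d. matrix.

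Several ingredients have precedents. The number $\mu$ is a structured singular value in the sense of Doyle [6]. Without overlap, our condition is close to the one behind the $\ell_1$ smoothers of [1]. Taking a maximum over the local solutions is the device of the maximum principle proofs [12]. Combining exponential weights with high powers goes back to Davies [5], and smooth maxima that ignore small entries are studied in [8]. The limit displayed above also occurs in Virág's sharp bound for hitting times of reversible random walks [15]. There the parameter is a ratio of edge weights, whereas here it counts subdomains. We do not use that bound.

Section 2 fixes the notation, and section 3 introduces $\mu$. Section 4 contains the convergence theorem, section 5 the bound for the symmetric case, and section 6 the matching examples. Variants of RAS are treated in section 7.

## 2. The algebraic representation

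Consider $Ax=b$ with $A\in\mathbb C^{n\times n}$. We write $x(j)$ for the components of a vector. Moduli and inequalities of vectors and matrices are taken entrywise. Distances refer to the undirected graph of $A$.

As in [10], let $S_{1,0},\dots,S_{p,0}$ be a partition of $S=\{1,\dots,n\}$. For an integer $\delta\ge0$, let $S_{i,\delta}$ be any set containing all indices at distance at most $\delta$ from $S_{i,0}$. The overlap is *standard* if $S_{i,\delta}$ contains no other indices. Arbitrary sets containing the $S_{i,0}$ are admitted by taking $\delta=0$. Throughout,

$$d=\delta+1,$$

and $q$ is an upper bound for the number of sets $S_{i,\delta}$ containing any one index.

Let $R_{i,\delta}$ consist of the rows of the identity indexed by $S_{i,\delta}$. Put $E_{i,\delta}=R_{i,\delta}^TR_{i,\delta}$ and $A_{i,\delta}=R_{i,\delta}AR_{i,\delta}^T$, and define $E_{i,0}$ likewise. RAS is *well defined* if all $A_{i,\delta}$ are nonsingular, and then

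$$M_{RAS,\delta}^{-1}=\sum_{i=1}^pE_{i,0}R_{i,\delta}^TA_{i,\delta}^{-1}R_{i,\delta},\qquad T=I-M_{RAS,\delta}^{-1}A .$$

For a vector $x$, the *local solutions* are $u_i=x-R_{i,\delta}^TA_{i,\delta}^{-1}R_{i,\delta}Ax$. They satisfy

$$(Au_i)(j)=0\ \ (j\in S_{i,\delta}),\qquad u_i(j)=x(j)\ \ (j\notin S_{i,\delta}),\qquad Tx=\sum_iE_{i,0}u_i. \tag{2.1}$$

In particular, if $Tx=\lambda x$, then for each $j$ there is an index $o=o(j)$ such that

$$j\in S_{o,0}\quad\text{and}\quad|u_o(j)|\ge|\lambda x(j)|. \tag{2.2}$$

We also use the truncated distances $f_i(j)=\min\{d,\operatorname{dist}(j,S_{i,0})\}$, for which

$$f_i=0\ \text{ on }S_{i,0},\qquad f_i=d\ \text{ outside }S_{i,\delta},\qquad|f_i(j)-f_i(k)|\le1\ \text{ if }a_{jk}\ne0. \tag{2.3}$$

Two standard facts will be needed [2]. If $F\ge O$ and $Fv\ge tv$ for some nonzero $v\ge0$, then $\rho(F)\ge t$. Principal submatrices of nonsingular M-matrices have nonnegative inverses.

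## 3. The coupling radius

Let $P_i$ be the set of indices that lie in $S_{i,\delta}$ and in no other subdomain. We call these indices *private*; note that $P_i\subseteq S_{i,0}$. The remaining indices form the overlap set $\Gamma$. Write

$$A=D-N,$$

where $D$ retains the diagonal of $A$ and the blocks $P_i\times P_i$, and is zero elsewhere.

**Definition 3.1.** The *coupling radius* of $A$ for the given decomposition is

$$\mu=\mu(A)=\max\{\rho(D^{-1}X):X\in\mathbb C^{n\times n},\ |X|\le|N|\}.$$

If $D$ is singular, we put $\mu=\infty$.

**Lemma 3.2.** *If $t\,|Dw|\le|N||w|$ for some $t>0$ and $w\ne0$, then $t\le\mu$.*

*Proof.* We may assume that $D$ is nonsingular. Choose $\zeta_j$ with $|\zeta_j|\le1$ and $t(Dw)(j)=\zeta_j(|N||w|)(j)$. Put $x_{jk}=\zeta_j|n_{jk}|\,\overline{\operatorname{sgn}w(k)}$, where $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=0$. Then $|X|\le|N|$ and $Xw=tDw$. ∎

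Let $\Delta$ be the diagonal of $A$ and $J=I-\Delta^{-1}A$ the Jacobi matrix. Recall that $A$ is a nonsingular H-matrix if $\Delta$ is nonsingular and $\rho(|J|)<1$. Nonsingular M-matrices have this property, with $J\ge O$. For them we call $\rho(J)$ the *Jacobi radius*.

**Proposition 3.3.**

(i) *If $A$ is a nonsingular H-matrix, then $\mu\le\rho(|J|)<1$.*

(ii) *Let $D+D^*$ be positive definite. If*

$$|w|^T|N||w|\le\nu\operatorname{Re}w^*Dw\qquad\text{for all }w\in\mathbb C^n, \tag{3.1}$$

*then $\mu\le\nu$. If $A$ is Hermitian, then (3.1) holds with $\nu=\mu$.*

(iii) *Let $A=B+V$, where $B$ is a Stieltjes matrix with Jacobi radius at most $\nu$, the matrix $V$ vanishes outside the blocks $P_i\times P_i$, and $V+V^*$ is positive semidefinite. Then $D+D^*$ is positive definite, $|N|$ is symmetric, and (3.1) holds.*

*Proof.* (i) Suppose that $\zeta Dw=Xw$ with $w\ne0$, $t=|\zeta|>0$, and $|X|\le|N|$. Then

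$$|\Delta||w|\le|\Delta-D||w|+t^{-1}|N||w|\le\max\{1,t^{-1}\}\,|\Delta-A||w|.$$

Hence $\min\{1,t\}\le\rho(|J|)<1$, so $t\le\rho(|J|)$. Taking $X=O$ and $\zeta=1$ shows that $D$ is nonsingular.

(ii) If $\zeta Dw=Xw$ and $|X|\le|N|$, then $|\zeta|\operatorname{Re}w^*Dw\le|w^*Xw|\le|w|^T|N||w|$. This proves the first claim. Now let $A$ be Hermitian and fix $w$. The matrix with entries $x_{jk}=|n_{jk}|\operatorname{sgn}w(j)\,\overline{\operatorname{sgn}w(k)}$ is Hermitian, and therefore

$$|w|^T|N||w|=w^*Xw\le\rho(D^{-1}X)\,w^*Dw\le\mu\,w^*Dw.$$

(iii) Split $B=D_B-N_B$ using the same private sets. Then $N=N_B$ and $D=D_B+V$, and $D_B$ is s.p.d. with nonpositive off-diagonal entries. Thus

$$\operatorname{Re}w^*Dw\ge w^*D_Bw\ge|w|^TD_B|w|.$$

By (i) and (ii) applied to $B$, we have $|w|^T|N||w|\le\nu\,|w|^TD_B|w|$. ∎

Part (iii) applies to finite element matrices as follows. Let $A$ be s.p.d. and assembled, with Dirichlet nodes deleted, from real symmetric positive semidefinite element matrices whose null space consists of the constant vectors. Call an element private if its non-Dirichlet nodes lie in a single $P_i$. Assume only that the *nonprivate* element matrices have nonpositive off-diagonal entries.

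Each private element matrix dominates, as a quadratic form, a positive multiple of the Laplacian of the complete graph on its nodes. Replacing it by this multiple gives a matrix $B$ with nonpositive off-diagonal entries whose quadratic form has the same zeros as that of $A$. So $B$ is a Stieltjes matrix, and $V=A-B$ is as in (iii). The private elements may therefore be obtuse, anisotropic, or of high order.

## 4. Convergence of RAS

We now state the central result. By Proposition 3.3(i), it contains the convergence assertion of [10, Theorem 4.4] and its H-matrix version.

**Theorem 4.1.** *If $\mu<1$, then RAS is well defined and*

$$\rho(T)\le\mu^{\delta+1}. \tag{4.1}$$

*Moreover, if $D$ is nonsingular, then $\mu<1$ holds if and only if RAS on the given sets is well defined and convergent for every complex matrix $D-X$ with $|X|\le|N|$.*

*Proof.* Suppose that $A_{i,\delta}y=0$ with $y\ne0$, and put $w=R_{i,\delta}^Ty$. Every $P_l$ is contained in or disjoint from $S_{i,\delta}$, so $D$ commutes with $E_{i,\delta}$. Hence $Dw=E_{i,\delta}Dw=E_{i,\delta}Nw$. Lemma 3.2 gives $\mu\ge1$, a contradiction. Thus RAS is well defined.

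Let $Tx=\lambda x$ with $x\ne0$ and $\lambda\ne0$, and let $u_i$ be the local solutions. Put

$$t=\min\{1,|\lambda|^{1/d}\},\qquad v_i(j)=t^{f_i(j)}|u_i(j)|.$$

If $j\notin S_{i,\delta}$, then (2.1)–(2.3) give

$$v_i(j)=t^d|x(j)|\le|\lambda x(j)|\le v_{o(j)}(j).$$

Consequently, $\max_lv_l(j)$ is always attained at a subdomain containing $j$. Define

$$w(j)=u_i(j)\quad(j\in P_i),\qquad w(j)=\max_lv_l(j)\quad(j\in\Gamma).$$

Then $|w(j)|=\max_lv_l(j)$ for all $j$, and $w\neq0$ by (2.2).

Fix $j$, and choose $i$ with $j\in S_{i,\delta}$ and $v_i(j)=|w(j)|$. We claim that

$$|(Dw)(j)|=t^{f_i(j)}|(Du_i)(j)|.$$

For $j\in\Gamma$, both sides equal $|a_{jj}|v_i(j)$. For $j\in P_i$, we have $f_i(j)=0$, row $j$ of $D$ is supported in $P_i$, and $w=u_i$ there. This proves the claim. Since $(Du_i)(j)=(Nu_i)(j)$ by (2.1), it follows from (2.3) that

$$|(Dw)(j)|\le\sum_k|n_{jk}|\,t^{f_i(j)-f_i(k)}v_i(k)\le t^{-1}(|N||w|)(j).$$

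By Lemma 3.2, $t\le\mu<1$. Therefore $|\lambda|=t^d\le\mu^d$.

If $|X|\le|N|$, the graph of $D-X$ is contained in that of $A$, and $\mu(D-X)\le\mu(A)$. So $\mu<1$ gives convergence for all these matrices. If $\mu\ge1$, some admissible $X$ is such that $D^{-1}X$ has an eigenvalue $\zeta$ with $|\zeta|\ge1$. The admissible matrix $D-X/\zeta$ is singular. For it, RAS is either not well defined or has $1$ as an eigenvalue of its iteration matrix. ∎

For an individual matrix, $\mu<1$ is only a sufficient condition. The next example shows that the theorem is out of reach of weighted max norms, and that the perturbation in Proposition 3.3(iii) cannot be allowed to enter the overlap.

*Example 4.2.* Let $e=(1,1,1)^T$ and

$$A=\begin{bmatrix}I+ee^T&-I\\-I&\frac98I\end{bmatrix},$$

with the partition $\{1,2,3\},\{4\},\{5\},\{6\}$. This is a Stieltjes matrix plus the positive semidefinite block $ee^T$. For standard overlap with $\delta=0$, Proposition 3.3(iii) applies, and

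$$T=\begin{bmatrix}O&I-\frac14ee^T\\ \frac89I&O\end{bmatrix},\qquad\rho(T)=\sqrt{8/9},\qquad\rho(|T|)=\sqrt{10/9}.$$

Every weighted max norm of $T$ is at least $\rho(|T|)>1$.

For standard overlap with $\delta=2$, the indices $1,2,3$ belong to all subdomains, so the first three columns of $T$ vanish. The trailing block of $T$ is the Jacobi matrix of the Schur complement $\frac18I+\frac14ee^T$. It has the eigenvalue $-4/3$, and RAS diverges.

## 5. The effect of overlap in the symmetric case

The rate guaranteed by (4.1) is linear in the overlap. When $|N|$ is symmetric and (3.1) holds, more is true. For $0<\nu<1$ and $0\le\beta\le1$, put

$$\phi(\nu,\beta)=\frac{(1+\beta)\nu}{1+\sqrt{1-(1-\beta^2)\nu^2}} .$$

Solving a quadratic equation shows that $\phi(\nu,\beta)=e^{-s}$, where $s$ is the unique positive solution of

$$\cosh s+\beta\sinh s=1/\nu. \tag{5.1}$$

**Theorem 5.1.** *Let $|N|$ be symmetric, let $D+D^*$ be positive definite, and let (3.1) hold with $0<\nu<1$. Then for every $\gamma>0$,*

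$$\rho(T)\le\phi\!\left(\frac{(1+\eta)\nu}{1+\eta\nu},\ \tanh\gamma\right)^{d},\qquad\text{where }\ \eta=\frac{2q}{e^{2\gamma d}-1}. \tag{5.2}$$

*Furthermore, $\sigma=-\log\rho(T)$ satisfies*

$$\sigma\,\bigl(\sigma+\log(2q+1)\bigr)\ge d^{\,2}\log(1/\nu). \tag{5.3}$$

By Proposition 3.3, the hypotheses hold for every Hermitian positive definite matrix with $\mu\le\nu$. They also hold for all matrices in part (iii) of that proposition, including all Stieltjes matrices with Jacobi radius at most $\nu$.

The proof replaces the maximum used in section 4 by a smooth maximum, to which a local solution contributes nothing outside its subdomain. Given $s,\gamma>0$, define $m>2$ by

$$(1-2/m)\tanh(s+\gamma)=\tanh\gamma, \tag{5.4}$$

and put

$$\tau=s+\frac{2\gamma}m,\qquad K=\frac{\cosh(s+\gamma)}{\cosh\gamma},\qquad c=\frac1{e^{2\gamma d}-1},\qquad\vartheta=e^{-2\gamma d/m}.$$

For $y\ge0$ let

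$$g(y)=\max\{0,\ (1+c)y^m-c\},\qquad\hat g(y)=g(y)/y,\qquad\hat g(0)=0.$$

Then $g$ vanishes exactly on $[0,\vartheta]$, increases strictly afterwards, and has $g(1)=1$.

**Lemma 5.2.** *For $y,z\ge0$ and $|t|\le\tau$,*

$$\hat g(y)\,z\,e^{t}+\hat g(z)\,y\,e^{-t}\le K\bigl(g(y)+g(z)\bigr)+2c(K-1).$$

*Proof.* We first show that, for $y,z>0$,

$$y^{m-1}z\,e^t+z^{m-1}y\,e^{-t}\le K(y^m+z^m). \tag{5.5}$$

The left side is convex in $t$, and exchanging $y$ and $z$ reverses the sign of $t$. So it suffices to take $t=\tau$, and by homogeneity we may assume $y^m+z^m=1$. The left side is then a concave function of $y^m\in(0,1)$, since it is a positive combination of weighted geometric means of $y^m$ and $1-y^m$. With $y/z=e^{2r/m}$, it equals

$$\frac{\cosh((1-2/m)r+\tau)}{\cosh r}.$$

At $r=\gamma$ this has the value $K$, and it is stationary there by (5.4). A stationary point of a concave function is a maximum, so (5.5) follows.

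In the assertion of the lemma, replace $y$ and $z$ by $\max\{y,\vartheta\}$ and $\max\{z,\vartheta\}$. This leaves the values of $g$ and $\hat g$ unchanged and does not decrease the left side. We may thus assume $y,z\ge\vartheta$. The left side then equals

$$(1+c)\bigl(y^{m-1}ze^t+z^{m-1}ye^{-t}\bigr)-c\Bigl(\frac zye^t+\frac yze^{-t}\Bigr).$$

By (5.5), this is at most $(1+c)K(y^m+z^m)-2c=K(g(y)+g(z)+2c)-2c$. ∎

*Proof of Theorem 5.1.* By Proposition 3.3(ii) and Theorem 4.1, RAS is well defined and $\rho(T)<1$. We may assume $\rho(T)>0$. Let $Tx=\lambda x$ with $x\neq0$ and $|\lambda|=\rho(T)=e^{-sd}$, and let $u_i$ be the local solutions. Use this $s$ and the given $\gamma$ in the definitions above, and put

$$v_i(j)=e^{-\tau f_i(j)}|u_i(j)|.$$

Since $e^{-\tau d}=\vartheta|\lambda|$, relations (2.1)–(2.3) give

$$v_i(j)\le\vartheta\,v_{o(j)}(j)\qquad\text{if }j\notin S_{i,\delta}. \tag{5.6}$$

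If $v_i(j)=0$ for all $i$, set $\omega_j=0$ and $y_i(j)=0$. Otherwise, by continuity, there is $\omega_j>0$ such that the numbers $y_i(j)=v_i(j)/\omega_j$ satisfy

$$\sum_ig(y_i(j))=1. \tag{5.7}$$

Then every $y_i(j)$ is at most $1$. By (5.6), $g(y_i(j))=0$ whenever $j\notin S_{i,\delta}$. So (5.7) has at most $q$ nonzero terms. For $j\in P_i$ it has only one, and hence $\omega_j=|u_i(j)|$. Define

$$w(j)=u_i(j)\quad(j\in P_i),\qquad w(j)=\omega_j\quad(j\in\Gamma).$$

Then $|w(j)|=\omega_j$ for all $j$, and $w\ne0$ by (2.2).

Let $\omega_j>0$, and let $i$ be such that $g(y_i(j))>0$, so that $j\in S_{i,\delta}$. Considering $j\in\Gamma$ and $j\in P_i$ separately, as in the proof of Theorem 4.1, we find $|(Dw)(j)|=\omega_j|(Du_i)(j)|/|u_i(j)|$. Using $(Du_i)(j)=(Nu_i)(j)$ and $|u_i(k)|=e^{\tau f_i(k)}\omega_ky_i(k)$, we obtain

$$|(Dw)(j)|\le\sum_k|n_{jk}|\,\omega_k\,\frac{y_i(k)}{y_i(j)}\,e^{\tau(f_i(k)-f_i(j))}.$$

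Averaging over $i$ with the weights in (5.7) gives

$$|(Dw)(j)|\le\sum_k|n_{jk}|\,\omega_kG_{jk},\qquad G_{jk}=\sum_i\hat g(y_i(j))\,y_i(k)\,e^{\tau(f_i(k)-f_i(j))}. \tag{5.8}$$

Now let $n_{jk}\ne0$ and $\omega_j\omega_k>0$. An index $i$ contributes to $G_{jk}+G_{kj}$ only if $g(y_i(j))>0$ or $g(y_i(k))>0$, and there are at most $2q$ such indices. Apply Lemma 5.2 to each of them with $t=\tau(f_i(k)-f_i(j))$. By (5.7) and $\eta=2qc$,

$$G_{jk}+G_{kj}\le2K+4qc(K-1)=2\Lambda,\qquad\Lambda=1+(1+\eta)(K-1).$$

Multiply (5.8) by $\omega_j$ and sum over $j$. The symmetry of $|N|$ and (3.1) yield

$$\operatorname{Re}w^*Dw\le\frac12\sum_{j,k}|n_{jk}|\,\omega_j\omega_k\,(G_{jk}+G_{kj})\le\Lambda\,|w|^T|N||w|\le\Lambda\nu\operatorname{Re}w^*Dw.$$

Hence $\Lambda\ge1/\nu$, which means

$$\cosh s+\tanh\gamma\,\sinh s=K\ge\frac{1+\eta\nu}{(1+\eta)\nu}.$$

The left side increases with $s$, so (5.2) follows from (5.1).

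To obtain (5.3), choose $2\gamma d=\log(2q+1)$. Then $\eta=1$ and $1/\nu\le2K-1\le K^2$. Therefore

$$\log(1/\nu)\le2\int_\gamma^{\gamma+s}\tanh r\,dr\le s(s+2\gamma),$$

and we multiply by $d^2$. ∎

For example, the five-point Laplacian on the unit square with mesh size $h$ has Jacobi radius $\cos\pi h$. So (5.3) gives $\sigma(\sigma+\log(2q+1))\ge\pi^2(dh)^2/2$. If $q$ is bounded and the overlap width $dh$ is bounded below, the rate is bounded below independently of the mesh, whatever the shape of the subdomains.

## 6. Sharpness of the bounds

For $0<\nu<1$, let $\rho^*(\nu,\delta,q)$ be the supremum of $\rho(T)$ over all Stieltjes matrices of any order with Jacobi radius at most $\nu$, and all partitions whose standard overlap of width $\delta$ puts no index in more than $q$ subdomains.

**Theorem 6.1.** *Let $0<\nu<1$ and $\varepsilon=\log(1/\nu)$.*

(i) *For every $\delta$ there are a nonsingular M-matrix with Jacobi radius $\nu$ and a partition into three sets, with standard overlap, such that $\rho(T)=\nu^{d}$.*

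(ii) *If $q_\delta\ge3$ and $(\log q_\delta)/(2\delta)\to\gamma\in[0,\infty]$ as $\delta\to\infty$, then*

$$\lim_{\delta\to\infty}\rho^*(\nu,\delta,q_\delta)^{1/d}=\phi(\nu,\tanh\gamma).$$

(iii) *For all $\delta\ge0$ and $q\ge2$,*

$$\tfrac17\,\Sigma\le-\log\rho^*(\nu,\delta,q)\le144\,\Sigma,\qquad\Sigma=d\varepsilon+\min\Bigl\{\frac{d^2\varepsilon}{\log q},\ d\sqrt\varepsilon\Bigr\}.$$

For small $\varepsilon$, part (iii) describes three regimes. The worst-case rate is of order $d\varepsilon$ until $d$ reaches $\log q$. It then grows quadratically in $d$ until $d$ reaches $(\log q)/\sqrt\varepsilon$, and after that it is of order $d\sqrt\varepsilon$.

The examples rely on the following comparison argument. Recall that $T\ge O$ for nonsingular M-matrices [10, Theorem 4.4].

**Lemma 6.2.** *Let $A$ be a nonsingular M-matrix, let the overlap be standard, and let $\kappa>0$. Suppose that for each $i$ there is a real vector $\psi_i$ such that $A\psi_i\le0$ on $S_{i,\delta}$, $\psi_i\le1$ at all indices within distance $d$ of $S_{i,0}$, and $\psi_i\ge\kappa$ on $S_{i,0}$. Then $\rho(T)\ge\kappa$.*

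*Proof.* Let $u_i$ be the local solutions for the vector $x$ of all ones. Then $A(u_i-\psi_i)\ge0$ on $S_{i,\delta}$, and $u_i-\psi_i\ge0$ at the outside neighbors of $S_{i,\delta}$. The off-diagonal entries of $A$ are nonpositive, so $A_{i,\delta}R_{i,\delta}(u_i-\psi_i)\ge0$. Hence $u_i\ge\psi_i$ on $S_{i,\delta}$, and $Tx\ge\kappa x$. ∎

*Proof of Theorem 6.1.* Define $\theta>0$ by $\cosh\theta=1/\nu$. Along a path with vertices $0,\dots,L$, the solution of $\psi_t=\frac\nu2(\psi_{t-1}+\psi_{t+1})$ with given end values is

$$\psi_t=\frac{\psi_0\sinh((L-t)\theta)+\psi_L\sinh(t\theta)}{\sinh(L\theta)}. \tag{6.1}$$

(i) Take $n=3d$ with indices modulo $n$, and let $(Zx)(j)=x(j+1)$. Put $A=I-\nu Z$ and $S_{i,0}=\{(i-1)d+1,\dots,id\}$ for $i=1,2,3$. The set $S_{i,\delta}$ omits exactly the indices $(i+1)d$ and $(i+1)d+1$. Thus $(Tx)(id)=\nu^dx((i+1)d)$, so $\rho(T)\ge\nu^d$. Theorem 4.1 gives the reverse inequality.

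(ii) Suppose $\gamma<\infty$, and apply (5.2) with a fixed $\gamma'>\gamma$. Then $\eta\to0$, so the upper limit is at most $\phi(\nu,\tanh\gamma')$. Now let $\gamma'\downarrow\gamma$. For $\gamma=\infty$, use (4.1) and $\phi(\nu,1)=\nu$. It remains to bound the lower limit.

For $\gamma=0$, take the sets from (i) and $A=I-\frac\nu2(Z+Z^T)$. By (6.1), the entry of $T$ in position $(id,(i+1)d)$ is

$$\frac{\sinh((2d-1)\theta)}{\sinh((3d-1)\theta)}\qquad(i=1,2,3).$$

These three positions form a cycle and $T\ge O$, so $\rho(T)$ is at least this number. Its $d$th root tends to $e^{-\theta}=\phi(\nu,0)$.

For $\gamma>0$, fix $\gamma'\in(0,\gamma)$ and put

$$\alpha=\frac1{1+e^{2\gamma'}}<\frac12,\qquad\ell=d^2,\qquad r=\lceil\alpha\ell\rceil .$$

Let $d$ be so large that $r+d\le\ell/2$ and $\binom\ell r\ge2\ell$. Take $A=I-(\nu/\ell)W$, where $W$ is the adjacency matrix of the cube $\{0,1\}^\ell$. This is a Stieltjes matrix with Jacobi radius $\nu$. For $k\ge r$ we have $\binom\ell{k+1}/\binom\ell k\le(1-\alpha)/\alpha=e^{2\gamma'}$. Hence a ball of radius $r+\delta$ has at most $\ell e^{2\gamma'\delta}\binom\ell r$ vertices.

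Select vertices independently with probability $2\ell/\binom\ell r$, and fix a vertex $j$. The probability that no selected vertex has distance exactly $r$ from $j$ is at most $e^{-2\ell}$. The number $Y$ of selected vertices within distance $r+\delta$ of $j$ has a mean $\bar Y$ between $2\ell$ and $2\ell^2e^{2\gamma'\delta}$. Since $\mathbb E\,3^Y\le e^{2\bar Y}$, Markov's inequality gives

$$\Pr(Y\ge3\bar Y)\le(e^2/27)^{\bar Y}\le e^{-2\ell}.$$

Because $2^{\ell+1}e^{-2\ell}<1$, some selection avoids both events for every $j$.

Assign each vertex to a selected vertex $z_i$ at distance exactly $r$. The nonempty classes are the sets $S_{i,0}$. Then $S_{i,\delta}$ lies in the ball of radius $r+\delta$ about $z_i$. So no vertex belongs to more than $6\ell^2e^{2\gamma'\delta}$ subdomains, which is at most $q_\delta$ for large $\delta$.

Let $\beta_d=1-2(r+\delta)/\ell$ and $e^{-s}=\phi(\nu,\beta_d)$, and put

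$$\psi_i(j)=e^{s(\operatorname{dist}(j,z_i)-r-d)}.$$

At a vertex $j$ at distance $k\le r+\delta$ from $z_i$, the mean of $\psi_i$ over the neighbors of $j$ is

$$\psi_i(j)\bigl(\cosh s+(1-2k/\ell)\sinh s\bigr)\ge\psi_i(j)/\nu,$$

by (5.1). Thus Lemma 6.2 applies with $\kappa=e^{-sd}$, and $\rho(T)^{1/d}\ge\phi(\nu,\beta_d)$. Finally, $\beta_d\to1-2\alpha=\tanh\gamma'$, and we let $\gamma'\uparrow\gamma$.

(iii) Theorem 4.1 gives $\sigma\ge d\varepsilon$. Since $\log(2q+1)\le3\log q$, inequality (5.3) gives $\sigma\ge\frac16\min\{d^2\varepsilon/\log q,\ d\sqrt\varepsilon\}$. Hence $7\sigma\ge\Sigma$.

For the other inequality, take an integer $r$ with $1\le r\le d$ and $2^{4r-3}\le q$. Put $\ell=4r-3$ and $L=\lceil2d/r\rceil\le3d/r$. Replace every edge of the cube $\{0,1\}^\ell$ by a path of length $L$, and call the original vertices corners. Let $A=\Delta-\nu W$, where $W$ is the adjacency matrix of this graph and $\Delta$ is its degree matrix. Again $A$ is a Stieltjes matrix with Jacobi radius $\nu$. Assign each vertex to a nearest corner $z_i$. This gives $2^\ell\le q$ subdomains.

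Let $e^s=\cosh^2(L\theta)$. At corners with Hamming distance $k$ from $z_i$, put $\psi_i=e^{s(k-r)}$, and extend $\psi_i$ along the paths by (6.1). Then $A\psi_i=0$ except at the corners. By (6.1), at a corner $j$ the number $(A\psi_i)(j)$ is a positive multiple of $\cosh(L\theta)\psi_i(j)-\bar\psi$, where $\bar\psi$ is the mean of $\psi_i$ over the adjacent corners. If $k\le r-1$, then $k/\ell\le1/4$, and the convexity of the exponential gives

$$\bar\psi=\psi_i(j)\Bigl(\bigl(1-\tfrac k\ell\bigr)e^s+\tfrac k\ell e^{-s}\Bigr)\ge\psi_i(j)\,e^{s/2}=\cosh(L\theta)\,\psi_i(j).$$

So $A\psi_i\le0$ at all vertices at distance less than $rL$ from $z_i$.

The vertices within distance $d$ of $S_{i,0}$ lie within distance $L/2+d\le rL$ of $z_i$. There $\psi_i\le1$, because the two coefficients in (6.1) have sum at most $1$. On a path leaving $z_i$ we have $\psi_L\ge\cosh(L\theta)\psi_0$, so (6.1) gives $\psi_t\ge\cosh(t\theta)\psi_0\ge e^{-sr}$. Lemma 6.2 applies with $\kappa=e^{-sr}$ and yields

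$$\sigma\le2r\log\cosh(L\theta). \tag{6.2}$$

For $r=1$ we have $L=2d$, and (6.2) gives

$$\sigma\le4d\theta\le4d(\varepsilon+\sqrt{2\varepsilon}),$$

since $e^\theta=e^\varepsilon(1+\sqrt{1-e^{-2\varepsilon}})$. For general $r$, the inequality $\log\cosh(L\theta)\le L^2\log\cosh\theta=L^2\varepsilon$ gives $\sigma\le18d^2\varepsilon/r$. The largest admissible $r$ is at least $\min\{d,(\log q)/8\}$, and for it

$$\sigma\le18\,d\varepsilon+144\,d^2\varepsilon/\log q.$$

The better of these two examples has $\sigma\le144\,\Sigma$. ∎

Parts (ii) and (iii) remain true if the supremum defining $\rho^*$ is taken over all Hermitian positive definite matrices with $\mu\le\nu$, because Theorems 4.1 and 5.1 apply to that class. Enlarging the class of matrices in this way therefore does not change these worst-case rates.

## 7. RAS variants: WRAS, ASH, and WASH

In the weighted method WRAS [4, 10], the $E_{i,0}$ are replaced by nonnegative diagonal matrices $E_i$ with $\sum_iE_i=I$. Let $S_{i,0}$ now denote the support of $E_i$; these sets may overlap. As before, assume that $S_{i,\delta}$ contains all indices within distance $\delta$ of $S_{i,0}$. Weights that are positive on the whole subdomain are covered by taking $\delta=0$. The methods ASH and WASH apply the matrices $E_{i,0}$ and $E_i$, respectively, before the local solves instead of after them.

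**Theorem 7.1.** *Under the hypotheses of Theorems 4.1 and 5.1, respectively, the bounds (4.1) and (5.2)–(5.3) also hold for the iteration matrices of WRAS, ASH, and WASH.*

*Proof.* For WRAS, the equation $\lambda x=\sum_iE_iu_i$ makes $\lambda x(j)$ a convex combination of those $u_i(j)$ with $j\in S_{i,0}$. So (2.2) still holds, as do (2.3) and the inclusion $P_i\subseteq S_{i,0}$. The proofs use the weights in no other way.

The ASH or WASH preconditioner for $A$ is the transpose of the RAS or WRAS preconditioner for $A^T$. The corresponding iteration matrices therefore have the same spectrum. Finally, $\mu(A^T)=\mu(A)$, since $\rho(D^{-T}X^T)=\rho(D^{-1}X)$, and the hypotheses of Theorem 5.1 are invariant under transposition, as one sees by replacing $w$ with $\bar w$. ∎
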